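# A sum-to-one criterion for marginal imputation in Gaussian regression with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feature screening by marginal imputation assumes that the response is independent of its missingness indicator given any single predictor. This article asks when that assumption leaves room for selection bias, and finds that the answer is a constraint from model averaging. Consider a Gaussian linear model with any nonsingular design covariance and responses missing at random. A mechanism that satisfies the assumption and distorts the response distribution exists if and only if no marginal regression vanishes and the weights that combine the marginal regressions into the full regression sum to one. For general candidate models in the same setting, we identify the mechanisms with the largest distortion, simultaneously for all convex divergences, and prove a sharp inequality for approximate ignorability. For logistic and probit mechanisms, we characterize when the population screening index is unbiased. The necessity of the sum-to-one condition extends to non-Gaussian candidate models with independent errors, under a tail condition that cannot simply be dropped.

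**Key words and phrases:** Conditional independence; Feature screening; Gaussian isoperimetry; Missing at random; Model averaging; Selection bias.

## 1. Introduction

Model averaging predicts a response by a weighted combination of candidate regressions. The weights are traditionally required to sum to one; for example, see Hansen (2007) and Hansen and Racine (2012). Ando and Li (2014) removed this requirement for high-dimensional problems, in which the candidates are built from disjoint groups of predictors. The groups are formed by marginal screening (Fan and Lv, 2008).

When responses are missing at random (MAR), the screening statistics must be adjusted. For example, see Lai et al. (2017) for inverse probability weighting, Wang and Li (2018) for methods based on the missingness indicator, and Xia and Tang (2023) for imputation after a preliminary screening of that indicator. Xie, Yan and Tang (2021) combined screening and averaging. Their multiple-imputation sure independence screening (MI-SIS) imputes the response $Y$ from one predictor $X_k$ at a time, and their averaging step leaves the sum of the weights free. MI-SIS needs no propensity model, because the missingness indicator $\delta$ is assumed to satisfy

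$$Y\perp\delta\mid X_k,\qquad k=1,\ldots,p. \tag{1.1}$$

We call (1.1) *marginal ignorability*. It is presented there as involving no loss of generality. We ask for which linear models (1.1) can hold while the observed responses are unrepresentative, and how unrepresentative they can then be.

The closest work is that of D'Amour and Franks (2021). For Gaussian predictors and a given single-index mechanism, they described a family of valid linear adjustment scores by setting a partial covariance to zero. For single-index mechanisms, our existence criterion follows from their equation by linear algebra. The difficulty here is that the mechanism is an arbitrary function of $p$ variables, while (1.1) restricts only $p$ of its bivariate conditional means. Lu and White (2014) and Su and Henckel (2022) used several valid adjustment sets to build specification tests, and Ghosh and Rothenhäusler (2025) treated several sets of which at least one is valid. To our knowledge, no exact criterion or extremal mechanism has been given for our question, and its relation to model averaging has not been noticed.

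For the Gaussian linear model under MAR, we show that the answer is governed by one number $\rho$. Its square is an explicit variance multiplied by the ratio of the oracle averaging losses without and with the sum-to-one constraint. If $\rho=0$, ignorability forces $Y\perp\delta$ exactly. If $\rho>0$, the largest selection effect comes from thresholding one explicit linear index. Under (1.1), with at least two active predictors, $\rho=0$ for almost every coefficient vector, whatever the dimension and the correlations. We also treat approximate ignorability, a class of non-Gaussian designs, and the bias of the MI-SIS index. All results concern population quantities.

Section 2 describes the setting. Section 3 states the results, Section 4 gives examples, and Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2. Method

Let $\boldsymbol X=(X_1,\ldots,X_p)^\top$ have mean zero, unit variances and nonsingular covariance matrix $\boldsymbol\Sigma$. Consider

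$$Y=\mu+\varepsilon,\qquad \mu=\boldsymbol X^\top\boldsymbol\beta,$$

where $\varepsilon$ is independent of $\boldsymbol X$, with mean zero and finite positive variance. We rescale $Y$ so that $\operatorname{var}(Y)=1$. The marginal correlations are the components $r_k$ of $\boldsymbol r=\boldsymbol\Sigma\boldsymbol\beta$. The active set is $\mathscr A=\{k:\beta_k\ne0\}$, and $d=|\mathscr A|$. We write $\|V\|=(EV^2)^{1/2}$, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

The response is observed when $\delta=1$. Throughout, a *mechanism* is an MAR mechanism,

$$\Pr(\delta=1\mid\boldsymbol X,Y)=\pi(\boldsymbol X),\qquad \bar\pi=E\pi(\boldsymbol X)\in(0,1),$$

where $\pi$ is any measurable function into $[0,1]$. Let $q(y)=\Pr(\delta=1\mid Y=y)$. Then $q/\bar\pi$ is the density of the observed responses relative to the law of $Y$. We call the mechanism *selective* if $q(Y)$ is not constant, that is, if $Y$ and $\delta$ are dependent.

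**(1) The first step: marginal imputation**

Suppose that $\Pr(\delta=1\mid X_k)>0$, and let $m_k(x)=E(Y\mid X_k=x,\delta=1)$. The population version of the MI-SIS index is

$$r_k^{\rm MI}=E[X_k\{\delta Y+(1-\delta)m_k(X_k)\}]=E\{X_km_k(X_k)\}.$$

It equals $r_k$ under (1.1). More generally, let $A_1,\ldots,A_S$ be the index sets of the candidate models, which may overlap. Imputation within each candidate is justified by

$$Y\perp\delta\mid\boldsymbol X_{A_s},\qquad s=1,\ldots,S. \tag{2.1}$$

Condition (1.1) is the case $S=p$, $A_k=\{k\}$.

**(2) The second step: the averaging weights**

Let $\mu_s=E(Y\mid\boldsymbol X_{A_s})$ and $e_s=Y-\mu_s$. For a Gaussian design, $\mu_s$ is the population least squares fit of the $s$th candidate. For $\boldsymbol\omega\in\mathbb R^S$, put

$$\mu(\boldsymbol\omega)=\sum_{s=1}^S\omega_s\mu_s,\qquad L(\boldsymbol\omega)=\|\mu-\mu(\boldsymbol\omega)\|^2,\qquad W(\boldsymbol\omega)=\sum_{s=1}^S\omega_s.$$

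Define

$$L_{\rm free}=\min_{\boldsymbol\omega}L(\boldsymbol\omega),\qquad L_{\rm sum}=\min_{W(\boldsymbol\omega)=1}L(\boldsymbol\omega),\qquad V_{\rm sum}=\min_{W(\boldsymbol\omega)=1}\|\mu(\boldsymbol\omega)\|^2,$$

and, with the convention $0/0=1$,

$$\rho=\left(V_{\rm sum}\,\frac{L_{\rm free}}{L_{\rm sum}}\right)^{1/2}. \tag{2.2}$$

Finally, let $\nu$ be the element of smallest norm in the affine hull of $\mu,\mu_1,\ldots,\mu_S$. Lemma 1 in the Appendix shows that $\|\nu\|=\rho<1$.

## 3. Theoretical properties

Each result uses only the assumptions that it names.

**Assumption 1.** The vector $(\boldsymbol X,\varepsilon)$ is Gaussian.

**Assumption 2.** (i) For each $s$, the error $e_s$ is independent of $\boldsymbol X_{A_s}$. (ii) Either $E\exp(t|Y|)<\infty$ for some $t>0$, or the characteristic function of $Y$ has no real zero.

**Assumption 3.** $\pi(\boldsymbol X)=F(\gamma_0+\boldsymbol\gamma^\top\boldsymbol X)$, where $F$ is the logistic or the standard normal distribution function.

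Assumption 1 does not restrict the dimension, the sparsity or the condition number of $\boldsymbol\Sigma$. Assumption 2 is weaker. Its first part also holds for independent predictors with arbitrary laws, and for independent groups $\boldsymbol X_{A_s}$ that partition $\boldsymbol X$. Assumption 3 is needed only in Theorem 4.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $0\le C_0<\bar\pi<1$ and put $z=\Phi^{-1}\{(\bar\pi-C_0)/(1-C_0)\}$. Let $\Pi$ be the class of mechanisms that satisfy (2.1), $\pi\ge C_0$ and $E\pi(\boldsymbol X)=\bar\pi$.*

*(i) For every $\pi\in\Pi$, we have $q=C_0+(1-C_0)\Phi(g)$ for a smooth function $g$, and*

$$\sup_y|g'(y)|\le\frac{\rho}{\sqrt{1-\rho^2}},\qquad |E(Y\mid\delta=1)|\le\frac{(1-C_0)\,\rho\,\phi(z)}{\bar\pi}. \tag{3.1}$$

*In particular, if $\rho=0$, no member of $\Pi$ is selective.*

*(ii) If $\rho>0$, the two mechanisms*

$$\pi^\pm=C_0+(1-C_0)I(\pm\nu>-\rho z)$$

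*belong to $\Pi$ and attain both bounds in (3.1). They maximize $E\Psi\{q(Y)\}$ over $\Pi$ for every continuous convex function $\Psi$ on $[0,1]$. If $\Psi$ is strictly convex, they are the only maximizers, up to null sets.*

Theorem 1 shows that a selective mechanism satisfying (2.1) exists exactly when $\rho>0$. The same two mechanisms maximize the total variation, Kullback–Leibler and $\chi^2$ divergences of the observed responses from the population. By (2.2), the factor by which freeing the sum of the weights reduces the oracle loss is also the factor by which $\rho^2$ falls below $V_{\rm sum}$.

For single predictors with all $r_k\ne0$, we have $\mu_k=r_kX_k$. The unique weights that reproduce $\mu$ are then $\omega_k=\beta_k/r_k$, and the criterion becomes explicit.

**Corollary 1.** *Suppose that Assumption 1 holds. A selective mechanism satisfying (1.1) exists if and only if*

$$r_k\ne0\ \text{ for all }k\qquad\text{and}\qquad\sum_{k=1}^p\frac{\beta_k}{r_k}=1. \tag{3.2}$$

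*If $d\ge2$, then (3.2) fails (a) for Lebesgue-almost every $\boldsymbol\beta$ with support $\mathscr A$; (b) whenever $\beta_kr_k\ge0$ for all $k$; and (c) whenever $d=2$.*

*When (3.2) fails, every mechanism satisfying (1.1) has $\delta\perp(Y,X_k)$ for each $k$ with $r_k\ne0$, and $E(X_kY\mid\delta=1)=r_k$ for all $k$.*

Thus, unless (3.2) holds, marginal ignorability implies that the complete cases already give the correct screening index. With two or more active predictors, the exception requires a predictor whose marginal and joint effects have opposite signs.

The next result does not assume (2.1). We measure the selection effect, and the violation of the $s$th condition in (2.1), by

$$\Delta=\|q(Y)-\bar\pi\|,\qquad \Delta_s=\|\Pr(\delta=1\mid Y,\boldsymbol X_{A_s})-\Pr(\delta=1\mid\boldsymbol X_{A_s})\|.$$

**Theorem 2.** *Suppose that Assumption 1 holds. For every mechanism and every $\boldsymbol\omega\in\mathbb R^S$,*

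$$|1-W(\boldsymbol\omega)|\,\Delta\le\|\pi-\bar\pi\|\,L(\boldsymbol\omega)^{1/2}+\sum_{s=1}^S|\omega_s|\,\|e_s\|\,\Delta_s. \tag{3.3}$$

*These inequalities are sharp in the following sense. For any $b_0,\ldots,b_S\ge0$, there are mechanisms $\pi_\eta$ with values in $[1/4,3/4]$ such that, as $\eta\downarrow0$, we have $\|\pi_\eta-E\pi_\eta\|\le\eta b_0+o(\eta)$, $\|e_s\|\Delta_s\le\eta b_s+o(\eta)$ for each $s$, and*

$$\frac{\Delta}{\eta}\to\inf_{W(\boldsymbol\omega)\ne1}\frac{b_0L(\boldsymbol\omega)^{1/2}+\sum_s|\omega_s|b_s}{|1-W(\boldsymbol\omega)|}. \tag{3.4}$$

Inequality (3.3) applies in particular to the weights in $[0,1]^S$ used by Xie, Yan and Tang (2021). It shows that, under substantial selection, an accurate average whose weights sum to much more than one forces a substantial violation of (2.1). For independent predictors, unit weights on $\mathscr A$ give $d^{-1}\sum_{k\in\mathscr A}\Delta_k\ge(1-1/d)\Delta$.

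**Theorem 3.** *Suppose that (2.1) holds and that $L(\boldsymbol\omega)=0$ for some $\boldsymbol\omega$ with $W(\boldsymbol\omega)\ne1$. Then $\operatorname{cov}(Y,\delta)=0$. If Assumption 2 also holds, then $Y\perp\delta$. The second conclusion can fail if either part of Assumption 2 is dropped, even when all moments are finite.*

For independent predictors with $p\ge2$, the weights $\omega_k=1$ satisfy the hypothesis. Hence (1.1) and Assumption 2(ii) force $Y\perp\delta$.

The MI-SIS index could be unbiased even when (1.1) fails. For logistic and probit mechanisms, this is decided by the partial sums of the same weights.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold. Let $\boldsymbol a=\boldsymbol\Sigma\boldsymbol\gamma$ and $c=\boldsymbol\beta^\top\boldsymbol a$.*

*(i) There are numbers $\lambda_k\in[0,1]$, not depending on $\boldsymbol\beta$ and positive when $a_k\ne0$, such that*

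$$r_k^{\rm MI}-r_k=\lambda_ka_k(a_kr_k-c). \tag{3.5}$$

*(ii) The mechanism is selective and has $r_k^{\rm MI}=r_k$ for all $k$ if and only if there are $t\ne0$ and $B\subset\{k:r_k\ne0\}$ such that*

$$\sum_{k\in B}\frac{\beta_k}{r_k}=1,\qquad a_k=\frac{t}{r_k}\ \ (k\in B),\qquad a_k=0\ \ (k\notin B).$$

*(iii) If every active predictor is correlated with another active predictor, then no such $B$ exists for almost every $\boldsymbol\beta$ with support $\mathscr A$.*

## 4. Numerical examples

The following examples use Assumption 1. They are computed from the formulas above, without simulation.

**Example 1 (weights that sum to one).** Let $p=3$, $\Sigma_{12}=0$ and $\Sigma_{13}=\Sigma_{23}=1/2$. Let $Y=(3X_1+3X_2-2X_3)/4+\varepsilon$, with $\operatorname{var}(\varepsilon)=3/8$. Then $\boldsymbol r=(1/2,1/2,1/4)^\top$ and the weights are $(3/2,3/2,-2)$, so (3.2) holds. Here $\nu=X_3/4$ and $\rho=1/4$. With $C_0=0$ and $\bar\pi=1/2$, the largest bias of the complete-case mean under (1.1) is $\phi(0)/2\approx0.20$. Any change in $\beta_3$ alone violates (3.2) and makes the largest bias zero.

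**Example 2 (a hidden predictor).** Let $\boldsymbol\Sigma=\boldsymbol I$, let Assumption 3 hold with $\boldsymbol\gamma=(1,1,0,\ldots,0)^\top$, and let $\boldsymbol\beta$ be a nonzero multiple of $(\lambda_1,1,0,\ldots,0)^\top$. By (3.5), $r_1^{\rm MI}=\beta_1-\lambda_1\beta_2=0$. The active predictor $X_1$ has a fixed nonzero correlation with $Y$, yet its MI-SIS index equals that of every inactive predictor.

**Example 3 (Experiment 1(a) of Xie, Yan and Tang, 2021).** There $\Sigma_{jk}=0.7^{|j-k|}$, $\mathscr A=\{1,21,\ldots,981\}$, the active coefficients are drawn from a normal distribution, and $\boldsymbol\gamma^\top\boldsymbol X=2.5X_1-1.9X_2$. Hence $a_1=1.17$ and $a_k=-0.15\times0.7^{k-2}$ for $k\ge2$. With probability one, $r_1\ne0$ and (3.2) fails. Since $\delta$ depends on $X_1$, Corollary 1 shows that (1.1) is false in this experiment.

The effect on the active predictors is nevertheless small. Let $b=\max_j|\beta_j|$. Then $|a_1r_1-c|<0.0012\,b$, while $|a_k|<0.0002$ and $|a_kr_k-c|<1.2\,b$ for the other active $k$. By (3.5), every active index has absolute bias below $0.002\,b$. The failure in Example 2 therefore does not arise in this design.

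## 5. Discussion

Marginal imputation and the sum of the averaging weights enter the procedure of Xie, Yan and Tang (2021) in separate steps. In the Gaussian linear model, the second determines whether the assumption behind the first allows any selection bias. Condition (1.1) is therefore a real restriction. It is not among the assumptions of their optimality theorem for cross-validation, which our results do not affect.

Corollary 1 suggests a diagnostic. Unless (3.2) holds, an association between $\delta$ and any predictor correlated with $Y$ refutes (1.1). Imputation from the pair $(X_k,\pi(\boldsymbol X))$ remains valid under MAR and positivity (Rosenbaum and Rubin, 1983), but it requires the propensity score.

The existence criterion and the extremal mechanisms are established only in the Gaussian case. For other designs, Theorem 3 gives a necessary condition, and a full characterization remains open.

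## Appendix: Proofs

Put $A_0=\{1,\ldots,p\}$, $\mu_0=\mu$ and $e_0=\varepsilon$. Then MAR is condition (2.1) for $s=0$. For every $\boldsymbol\omega$,

$$\{W(\boldsymbol\omega)-1\}Y=\sum_{s=1}^S\omega_se_s-e_0-\{\mu-\mu(\boldsymbol\omega)\}. \tag{A.1}$$

**Lemma 1.** *We have $\|\nu\|^2=E(\nu Y)=\rho^2<1$ and $E(\nu e_s)=0$ for $0\le s\le S$. Moreover, $Y-\nu\in\operatorname{span}(e_0,\ldots,e_S)$.*

*Proof.* The variable $\nu$ is the residual of $\mu$ after projection on the span of the differences $\mu-\mu_s=e_s-e_0$. It is a function of $\boldsymbol X$, so it is also orthogonal to $e_0$. Hence $\nu$ is orthogonal to every $e_s$, and $Y-\nu=e_0+(\mu-\nu)$ lies in their span. It follows that $E(\nu Y)=\|\nu\|^2\le\|\mu\|^2<1$.

Let $x$ and $y$ be the components of $\mu_1$ and $\mu$ orthogonal to $\operatorname{span}\{\mu_s-\mu_1:1\le s\le S\}$. Then $V_{\rm sum}=\|x\|^2$, $L_{\rm sum}=\|y-x\|^2$, and $L_{\rm free}$ is the squared distance from $y$ to $\mathbb Rx$. Also, $\|\nu\|$ is the distance from $0$ to the affine hull of $x$ and $y$. Thus $V_{\rm sum}L_{\rm free}$ and $\|\nu\|^2L_{\rm sum}$ both equal four times the squared area of the triangle with vertices $0,x,y$. This gives $\|\nu\|=\rho$ when $x\ne y$. When $x=y$, both losses vanish and $\|\nu\|^2=V_{\rm sum}$. ∎

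Let $u$ be a polynomial or a smooth compactly supported function. For a linear form $V$ in $(\boldsymbol X,Y)$, define

$$J_u(V)=u(Y)V-u'(Y)E(VY).$$

This is linear in $V$. The next lemma is an application of Gaussian integration by parts (Stein, 1981).

**Lemma 2.** *Under Assumption 1, $EJ_u(V)=0$ and $\|J_u(V)\|\le\|V\|\,\|J_u(Y)\|$. Moreover, with $\Delta_0=0$,*

$$|E\{\delta J_u(e_s)\}|\le\Delta_s\|e_s\|\,\|J_u(Y)\|,\qquad 0\le s\le S. \tag{A.2}$$

*Proof.* Write $V=bY+V_\perp$, where $b=E(VY)$ and $V_\perp$ is independent of $Y$. Then $J_u(V)=bJ_u(Y)+u(Y)V_\perp$ is a sum of two centered orthogonal terms. Integration by parts gives $\|J_u(Y)\|^2=\|u(Y)\|^2+\|u'(Y)\|^2$. Therefore

$$\|J_u(V)\|^2\le(b^2+\|V_\perp\|^2)\|J_u(Y)\|^2=\|V\|^2\|J_u(Y)\|^2.$$

Next, $Y=\mu_s+e_s$, where $e_s$ is Gaussian, independent of $\boldsymbol X_{A_s}$, and has variance $E(e_sY)$. Integration by parts in $e_s$ gives $E\{J_u(e_s)\mid\boldsymbol X_{A_s}\}=0$. Since $J_u(e_s)$ is a function of $(Y,\boldsymbol X_{A_s})$,

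$$E\{\delta J_u(e_s)\}=E\big[\{E(\delta\mid Y,\boldsymbol X_{A_s})-E(\delta\mid\boldsymbol X_{A_s})\}J_u(e_s)\big].$$

The Cauchy–Schwarz inequality gives (A.2). ∎

**Lemma 3.** *Let $\xi\sim N(0,1)$, and let $D\in[0,1]$ be a random variable with $ED=\Phi(t)$. Then $E(D\xi)\le\phi(t)$, with equality only if $D=I(\xi>-t)$ almost surely.*

*Proof.* Take expectations in $D(\xi+t)\le(\xi+t)_+$, and use $E(\xi+t)_+=\phi(t)+t\Phi(t)$. ∎

**Proof of Theorem 1.** Condition (2.1) states that $E(\pi\mid Y,\boldsymbol X_{A_s})=E(\pi\mid\boldsymbol X_{A_s})$. It is preserved by affine maps of $\pi$. Replacing $\pi$ by $(\pi-C_0)/(1-C_0)$, we may assume that $C_0=0$. Put $\kappa=\rho/\sqrt{1-\rho^2}$.

*Step 1: the bounds.* Given $Y=y$, the vector $\boldsymbol X$ is $N(\boldsymbol ry,\boldsymbol\Sigma-\boldsymbol r\boldsymbol r^\top)$. This law is nonsingular because $\boldsymbol r^\top\boldsymbol\Sigma^{-1}\boldsymbol r=\|\mu\|^2<1$. Hence $q$ is smooth with values in $(0,1)$, and $g=\Phi^{-1}(q)$ is smooth.

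By (2.1), (A.2) and Lemma 1,

$$E\{\delta J_u(Y-\nu)\}=0. \tag{A.3}$$

Let $\nu_\perp=\nu-\rho^2Y$. By Lemma 1, it is independent of $Y$ and has variance $\rho^2(1-\rho^2)$. We have

$$J_u(Y-\nu)=(1-\rho^2)J_u(Y)-u(Y)\nu_\perp.$$

For compactly supported $u$, integration by parts gives $E\{\delta J_u(Y)\}=E\{q'(Y)u(Y)\}$. As $u$ is arbitrary, (A.3) yields

$$(1-\rho^2)\,q'(Y)=E(\delta\nu_\perp\mid Y).$$

If $\rho=0$, then $q'=0$. Otherwise, Lemma 3 applied conditionally on $Y$ bounds the absolute value of the right side by $\rho\sqrt{1-\rho^2}\,\phi\{g(Y)\}$. Since $q'=\phi(g)g'$, we obtain $|g'|\le\kappa$.

For mechanisms that depend on $\nu$ alone, this is the gradient bound for the Gaussian semigroup in Bakry and Ledoux (1996). Identity (A.3) is what extends it to all of $\Pi$.

Taking $u=1$ in (A.3) gives $E(\delta Y)=E(\pi\nu)$. By Lemma 3, its absolute value is at most $\rho\phi(z)$. This proves (i).

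*Step 2: attainment.* Let $\rho>0$. By Lemma 1 and normality, $e_s$ is independent of $(\boldsymbol X_{A_s},\nu)$. Hence every mechanism that is a function of $\nu$ satisfies (2.1). Given $Y=y$, the variable $\nu/\rho$ is $N(\rho y,1-\rho^2)$. Thus $\pi^\pm\in\Pi$, with

$$g^\pm(y)=\frac{z\pm\rho y}{\sqrt{1-\rho^2}},\qquad E(\pi^\pm\nu)=\pm\rho\phi(z).$$

Both bounds are attained.

*Step 3: convex functions.* We use the Gaussian isoperimetric inequality (Borell, 1975): if $\Pr(Y\in B)\ge\Phi(a)$ for a Borel set $B$, then $\Pr\{\operatorname{dist}(Y,B)\le h\}\ge\Phi(a+h)$ for all $h>0$.

Let $H$ and $H^*$ be the distribution functions of $g(Y)$ and $g^\pm(Y)$. The latter is normal with variance $\kappa^2$. Taking $B=\{g\le t\}$ and using $|g'|\le\kappa$, we see that $H(t)\ge H^*(t)$ implies $H(t+\kappa h)\ge H^*(t+\kappa h)$ for all $h>0$.

Let $G=H\circ\Phi^{-1}$ and $G^*=H^*\circ\Phi^{-1}$ be the distribution functions of $q(Y)$ under $\pi$ and $\pi^\pm$. There is then $x_0\in[0,1]$ such that $G\le G^*$ on $(0,x_0)$ and $G\ge G^*$ on $(x_0,1)$. Both laws have mean $\bar\pi$, so $\int_0^1(G-G^*)=0$.

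We finish with the cut argument of Karlin and Novikoff (1963). If $x_0\in\{0,1\}$, then $G=G^*$. Otherwise, with $\Psi'$ the right derivative,

$$\int\Psi\,dG^*-\int\Psi\,dG=\int_0^1\{\Psi'(x)-\Psi'(x_0)\}\{G(x)-G^*(x)\}\,dx\ge0.$$

*Step 4: uniqueness.* If $\Psi$ is strictly convex, equality forces $G=G^*$, so $\operatorname{var}\{g(Y)\}=\kappa^2$. For an independent copy $Y'$, this means that $E\{g(Y)-g(Y')\}^2=\kappa^2E(Y-Y')^2$. The Lipschitz bound must then be an equality everywhere, so $g$ is affine with slope $\pm\kappa$. Comparing means gives $g=g^\pm$. Hence $E(\pi\nu)=E\{q(Y)Y\}=\pm\rho\phi(z)$, and the equality case of Lemma 3 gives $\pi=\pi^\pm$. ∎

**Proof of Corollary 1.** If some $r_k=0$, then $V_{\rm sum}=0$. Otherwise the variables $\mu_k=r_kX_k$ are linearly independent, so $V_{\rm sum}>0$. In that case $L(\boldsymbol\omega)=0$ exactly when $\omega_k=\beta_k/r_k$ for all $k$. Thus $\rho>0$ if and only if (3.2) holds, and Theorem 1 with $C_0=0$ gives the first assertion.

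For (a), let $\boldsymbol\Omega=(\boldsymbol\Sigma_{\mathscr A\mathscr A})^{-1}$, so that $\boldsymbol\beta_{\mathscr A}=\boldsymbol\Omega\boldsymbol r_{\mathscr A}$. For $B\subset\mathscr A$,

$$\sum_{k\in B}\frac{\beta_k}{r_k}=\sum_{k\in B}\Omega_{kk}+\sum_{k\in B}\ \sum_{j\in\mathscr A\setminus\{k\}}\Omega_{kj}\frac{r_j}{r_k}. \tag{A.4}$$

Each $\Omega_{kk}$ is the reciprocal of a conditional variance of $X_k$, so it is at least one. For $B=\mathscr A$, the right side is a Laurent polynomial in $\boldsymbol r_{\mathscr A}$ with constant term at least $d\ge2$. It therefore equals one only on a null set.

For (b), nonnegative weights satisfying (3.2) would give $\|\mu\|^2=\sum_k\omega_kr_k^2\le\max_kr_k^2$. This is impossible, because $\mu$ is not a multiple of a single predictor. The same obstruction is familiar in forecast pooling (Ranjan and Gneiting, 2010).

For (c), let $\mathscr A=\{1,2\}$ and $r_1r_2\ne0$. Then

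$$\frac{\beta_1}{r_1}+\frac{\beta_2}{r_2}-1=\frac{\beta_1\beta_2(1-\Sigma_{12}^2)}{r_1r_2}\ne0.$$

Finally, suppose that (3.2) fails and (1.1) holds. Let $\pi_k(X_k)=E(\delta\mid X_k)=E(\delta\mid Y,X_k)$. Then $E\{\pi_k(X_k)\mid Y\}=q(Y)=\bar\pi$. Conditioning on $Y$ multiplies the $m$th Hermite coefficient of $\pi_k$ by $r_k^m$. If $r_k\ne0$, then $\pi_k$ is constant, so $\delta\perp(Y,X_k)$. If $r_k=0$, then $E(\delta X_kY)=E\{\pi_k(X_k)X_k\}EY=0$. ∎

**Proof of Theorem 2.** Apply the linear map $V\mapsto E\{\delta J_u(V)\}$ to (A.1). The terms in $e_0,\ldots,e_S$ are bounded by (A.2). For $R=\mu-\mu(\boldsymbol\omega)$, Lemma 2 gives

$$|E\{\delta J_u(R)\}|=|E\{(\pi-\bar\pi)J_u(R)\}|\le\|\pi-\bar\pi\|\,\|R\|\,\|J_u(Y)\|.$$

Thus $|1-W(\boldsymbol\omega)|\,|E[\{q(Y)-\bar\pi\}J_u(Y)]|$ is at most $\|J_u(Y)\|$ times the right side of (3.3). The map $u\mapsto yu-u'$ sends each Hermite polynomial to the next. The variables $J_u(Y)$ are therefore dense among centered square-integrable functions of $Y$, and (3.3) follows.

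For sharpness, let $M$ be the infimum in (3.4). The substitution $\boldsymbol w=\boldsymbol\omega/\{W(\boldsymbol\omega)-1\}$ maps the dense set $\{W\ne1\}$ onto itself. It gives

$$M=\inf_{\boldsymbol w\in\mathbb R^S}\ \max_{\|Z\|\le b_0}\Big(E\Big[Z\Big\{\mu-\sum_sw_s(\mu-\mu_s)\Big\}\Big]+\sum_s|w_s|b_s\Big),$$

where $Z$ ranges over linear forms in $\boldsymbol X$. The expression is continuous, convex in $\boldsymbol w$, and affine in $Z$ on a compact convex set. By the minimax theorem (Sion, 1958), the infimum and maximum may be exchanged.

For fixed $Z$, the infimum over $\boldsymbol w$ is $E(Z\mu)$ if $|E\{Z(\mu-\mu_s)\}|\le b_s$ for all $s$, and is $-\infty$ otherwise. Hence some $Z$ satisfies $\|Z\|\le b_0$, $|E(Ze_s)|\le b_s$ and $E(ZY)=M$. By normality,

$$E(Z\mid Y)=MY,\qquad E(Z\mid Y,\boldsymbol X_{A_s})-E(Z\mid\boldsymbol X_{A_s})=\frac{E(Ze_s)}{\|e_s\|^2}\,e_s.$$

Let $\pi_\eta$ be $1/2+\eta Z$ truncated to $[1/4,3/4]$. Then $(\pi_\eta-1/2)/\eta\to Z$ in $L^2$. Conditional expectation is continuous in $L^2$, so the stated limits follow. ∎

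**Proof of Theorem 3.** By (A.1), $Y$ lies in the span of $e_0,\ldots,e_S$. Condition (2.1) and MAR give $E(\delta e_s)=0$ for $0\le s\le S$. Hence $\operatorname{cov}(Y,\delta)=0$.

Under Assumption 2, we derive a differential equation for characteristic functions, in the manner of Kagan, Linnik and Rao (1973). Define

$$\Lambda_t(V)=E(\delta Ve^{itY})E(e^{itY})-E(\delta e^{itY})E(Ve^{itY}).$$

The error $e_s$ is independent of $\boldsymbol X_{A_s}$, and conditionally independent of $\delta$ given $\boldsymbol X_{A_s}$. It is therefore independent of $(\delta,\mu_s)$. Both terms of $\Lambda_t(e_s)$ then equal

$$E(\delta e^{it\mu_s})\,E(e^{it\mu_s})\,E(e_se^{ite_s})\,E(e^{ite_s}).$$

So $\Lambda_t(e_s)=0$ for $0\le s\le S$, and $\Lambda_t(Y)=0$ by linearity.

Let $\psi(t)=E(\delta e^{itY})$ and $\varphi(t)=E(e^{itY})$. We have shown that $\psi'\varphi=\psi\varphi'$. Thus $\psi=\bar\pi\varphi$ on the largest interval around zero on which $\varphi\ne0$. By Assumption 2(ii), either this interval is $\mathbb R$, or both functions are analytic in a strip around $\mathbb R$. In both cases $\psi=\bar\pi\varphi$ everywhere, so $Y\perp\delta$.

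The two counterexamples use single-predictor candidates, Gaussian $\varepsilon$ and unit weights. In both, $L(\boldsymbol\omega)=0$ and $W(\boldsymbol\omega)=p\ge2$.

*Part (i) cannot be dropped.* Let $X_k=T\zeta_k$, where $T$ takes two positive values, $ET^2=1$, and the $\zeta_k$ are independent random signs, independent of $T$. Let $\boldsymbol\beta\ne\boldsymbol0$, and let $\pi$ be a nonconstant function of $T=|X_k|$. Then (1.1) and Assumption 2(ii) hold, but $\operatorname{cov}(Y^2,\delta)\ne0$.

*Part (ii) cannot be dropped.* Let $f_0$ be an even Schwartz density whose characteristic function $\varphi_0$ is supported in $(-1,1)$. The normalized square of the Fourier transform of a narrow, even, smooth bump is such a density. Let $X_1,X_2,X_3$ be independent with density $f_0(x)\{1+\cos(4x)/2\}$, and let $Y=X_1+X_2+X_3+\varepsilon$. Rescaling to unit variances changes nothing below. With $c_k=\cos(4X_k)$, put

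$$\pi(\boldsymbol X)=\frac12+\frac1{100}\cdot\frac{c_1+c_2+c_3+c_1c_2c_3/4}{\prod_{k=1}^3(1+c_k/2)}\in[0.24,0.76].$$

Let $\theta(t)=\{\varphi_0(t+4)+\varphi_0(t-4)\}/2$. Then $\varphi_0\theta=0$, and each $X_k$ has characteristic function $\varphi_1=\varphi_0+\theta/2$. Direct integration gives

$$100\,E\{(\delta-\tfrac12)e^{isX_1+it(X_2+X_3)}\}=\theta(s)\{\varphi_0(t)^2+\theta(t)^2/4\}=\theta(s)\varphi_1(t)^2.$$

Thus $X_2+X_3$ is independent of $(\delta,X_1)$, and (1.1) follows by symmetry. At $s=t=4$ the right side is $1/32$, while $E\delta=1/2$. Since the characteristic function of $\varepsilon$ has no zero, $Y$ and $\delta$ are dependent. ∎

**Proof of Theorem 4.** Write $\boldsymbol\gamma^\top\boldsymbol X=a_kX_k+Z_k$ and $Y=r_kX_k+e_k$. The Gaussian pair $(Z_k,e_k)$ is independent of $X_k$, and $E(Z_ke_k)=c-a_kr_k$. Let $F_k(t)=EF(\gamma_0+t+Z_k)$ and $\ell_k=\log F_k$. Integration by parts gives

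$$m_k(x)=r_kx+(c-a_kr_k)\,\ell_k'(a_kx).$$

For the probit link, this is the selection formula of Heckman (1979).

Both links satisfy $-1\le(\log F)''\le0$. Gaussian convolution preserves log-concavity (Prékopa, 1973), so $\ell_k''\le0$. The function $F_k(t)e^{t^2/2}$ is a mixture of log-convex functions, so $\ell_k''\ge-1$. A second integration by parts gives (3.5), with $\lambda_k=-E\ell_k''(a_kX_k)\in[0,1]$. Since $F_k$ is bounded and strictly increasing, $\ell_k$ is not affine. Hence $\lambda_k>0$ when $a_k\ne0$, which proves (i).

The mechanism is selective exactly when $c\ne0$. Indeed, $c=0$ makes $Y$ independent of $\boldsymbol\gamma^\top\boldsymbol X$, and in general $\operatorname{cov}(Y,\delta)=c\,EF'(\gamma_0+\boldsymbol\gamma^\top\boldsymbol X)$.

Suppose that $c\ne0$ and that (3.5) vanishes for all $k$. Let $B=\{k:a_k\ne0\}$. Then $a_kr_k=c$ on $B$, and

$$c=\boldsymbol\beta^\top\boldsymbol a=c\sum_{k\in B}\frac{\beta_k}{r_k}.$$

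This gives the conditions in (ii) with $t=c$. Conversely, those conditions give $c=\boldsymbol\beta^\top\boldsymbol a=t\ne0$, and (3.5) vanishes for every $k$.

For (iii), inactive indices contribute nothing to the sum, so it suffices to consider nonempty $B\subset\mathscr A$. The hypothesis gives $\Omega_{kk}>1$ for every $k\in\mathscr A$. The constant term in (A.4) then exceeds one, so each of the finitely many sums equals one only on a null set. ∎

## References

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *Journal of the American Statistical Association* **109**, 254–265.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae* **123**, 259–281.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* **30**, 207–216.

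D'Amour, A. and Franks, A. (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* **70**, 849–911.

Ghosh, A. and Rothenhäusler, D. (2025). Which covariates to adjust for? Specification-robust causal inference in observational studies. arXiv:2505.08729.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics* **167**, 38–46.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* **47**, 153–161.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. New York: Wiley.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* **13**, 1251–1279.

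Lai, P., Liu, Y., Liu, Z. and Wan, Y. (2017). Model free feature screening for ultrahigh dimensional data with responses missing at random. *Computational Statistics and Data Analysis* **105**, 201–216.

Lu, X. and White, H. (2014). Robustness checks and robustness tests in applied economics. *Journal of Econometrics* **178**, 194–206.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *Journal of the Royal Statistical Society, Series B* **72**, 71–91.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70**, 41–55.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* **8**, 171–176.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics* **9**, 1135–1151.

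Su, Z. and Henckel, L. (2022). A robustness test for estimating total effects with covariate adjustment. arXiv:2206.07533.

Wang, Q. and Li, Y. (2018). How to make model-free feature screening approaches for full data applicable to the case of missing response? *Scandinavian Journal of Statistics* **45**, 324–346.

Xia, L. and Tang, N. (2023). Feature screening via distance correlation for ultrahigh dimensional data with responses missing at random. *Statistica Sinica* **33**, 1169–1191.

Xie, J., Yan, X. and Tang, N. (2021). A model-averaging method for high-dimensional regression with missing responses at random. *Statistica Sinica* **31**, 1005–1026.
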